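# Minimax Rates for Synthetic Network Generation under the Latent Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic network should be distributed like a new draw from the process that produced the observed one. For the logistic latent space model, Jiang et al. (2026) split the Kullback–Leibler (KL) divergence between these two laws into three terms and gave a rate for one of them. We bound the entire divergence and prove lower bounds for all generators. Suppose that we observe one network with $n$ nodes, edge density of order $w$ and bounded $d$-dimensional embeddings, and that we generate $m\le n$ nodes. If $mw\ge C\log n$, the minimax KL risk is $m\log(1+(mw)^{d/2}/n)$ up to a polylogarithmic factor, and up to constants when $(mw)^{d/2}\ge n$. The upper bound needs no smoothness or rank condition and extends to bounded degrees. If also $nw\ge(\log n)^{d+2}$, we determine the minimax total variation risk up to constants. It tends to zero exactly when $m=o(n(nw)^{-d/(d+2)})$. We also give an end-to-end KL bound for a smoothed resampling generator. The proofs rest on an exact simulation of the network from independent binomial measurements of its nodes.

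## 1 Introduction

Synthetic networks stand in for relational data that cannot be shared or collected again. Often only one network is available for training. Latent space models (Hoff et al., 2002; Ma et al., 2020) suit this situation because they describe a network through many independent low-dimensional node embeddings.

Jiang et al. (2026) build their SyNGLER framework on this observation. It fits the embeddings, trains a sampler on them, and decodes newly sampled embeddings into edges. Their Theorem 3.1 splits $n^{-2}d_{\rm KL}(\mathbb P_A\|\mathbb P^A_{\tilde A})$ into an intercept term, an embedding term and a generator term. When $nw/\log n\to\infty$, they bound the first by $O_p(\sqrt{\log n/(nw)})$. They study the second through a discretized surrogate and leave the third to the chosen sampler. On the scale of the unnormalized divergence, the bound on the first term alone exceeds $n^{3/2}$.

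Other work addresses neighboring questions. Wu et al. (2025) analyze a related generator for hypergraphs, where the data are many independent hyperlinks. Levin and Levina (2019) resample embeddings to bootstrap network statistics. Minimax rates are known for edge probabilities and graphons (Gao et al., 2015; Klopp et al., 2017), for latent positions (Yan and Levin, 2023), and for the weights of combined network mechanisms (Papamichalis and Ruane, 2026). These results do not give the rate for learning the joint law of all edges of a new network.

In this work, we study that law directly. With $m=n$ and average degree of order $D=nw$, the optimal KL risk is $n\log(1+D^{d/2}/n)$ up to logarithms. Two arguments handle the dependence among edges.

1. A network depends on each embedding only through $O(D)$ coin flips on average. It therefore suffices to compare embedding distributions after binomial smoothing.
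2. A random $m$-node subgraph contains a fraction $m/n$ of the nodes but at most a fraction $(m/n)^2$ of the pairs. An estimator that uses all such subgraphs pays for model complexity only at the second scale. This removes the logarithms in total variation.

Section 2 describes the model and three generators. Section 3 states the results, and Section 4 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2 Network Generation from Reconstructed Embedding Distributions

### 2.1 Latent Space Model and Generation Risk

An embedding is a vector $\phi=(z,\alpha)\in\mathbb R^r\times\mathbb R$, with $d=r+1\ge2$. Put $u(\phi,\phi')=z^\top z'+\alpha+\alpha'$, and let $\sigma$ be the logistic function. Write $G_m(\mu,\rho)$ for the marginal law of the graph on $[m]$ given by
$$
\phi_1,\dots,\phi_m\overset{\rm iid}{\sim}\mu,\qquad A_{ij}\mid\Phi\overset{\rm ind}{\sim}\mathrm{Bernoulli}\big(\sigma(u(\phi_i,\phi_j)+\rho)\big),\quad i<j. \tag{1}
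$$
We observe $A\sim G_n(\mathbb P_0,\rho)$ under the embedding assumption of Jiang et al. (2026).

**Assumption 2.1.** The distribution $\mathbb P_0$ has mean zero and is supported in $\{\|\phi\|_2\le R\}$.

For $w\in(0,1]$, let $\mathcal P(w)$ contain the pairs $(\mathbb P_0,\rho)$ that satisfy Assumption 2.1 and $|\rho-\log w|\le1$. Fix $2\le m\le n$. The target is $\mathbb P_m=G_m(\mathbb P_0,\rho)$, and $m=n$ is the setting of Jiang et al.

A generator is any randomized map from $A$ to a graph $\tilde A$ on $[m]$. We write $\mathbb P^A_{\tilde A}$ for the law of $\tilde A$ given $A$, and define
$$
\mathcal R_{\rm KL}=\inf_{\text{generators}}\ \sup_{\mathcal P(w)}\ \mathbb E\,d_{\rm KL}(\mathbb P_m\|\mathbb P^A_{\tilde A}).
$$
The total variation risk $\mathcal R_{\rm TV}$ is defined in the same way. Positive constants $c,C,C_0,C_1,\gamma$ depend only on $(d,R)$, and $c,C$ may change between occurrences. We set $b=R+3$ and $\mathcal X=[-b,b]^d$.

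### 2.2 Reconstructing the Embedding Distribution

Each of our generators computes a pair $(\hat\mu,\hat\rho)$ from $A$ and then draws $\tilde A\sim G_m(\hat\mu,\hat\rho)$, as SyNGLER does. None of them needs to know $w$.

The first two use a finite dictionary. Let $w_j=e^j/m$ for integers $0\le j\le\log m$, and let $\mathcal N(w_j)$ be the finite set of distributions supplied by Lemma 3.1 below. The dictionary consists of the pairs $\theta=(\nu,\log w_j)$ with $\nu\in\mathcal N(w_j)$. Put
$$
Q_\theta=G_m(\nu,\log w_j),\qquad L(\theta)=\log\big(2^{j+1}|\mathcal N(w_j)|\big),
$$
so that $\sum_\theta e^{-L(\theta)}\le1$.

**Posterior sampling (SyNG-P).** Take the subgraphs $A^{(1)},\dots,A^{(k)}$ induced by $k=\lfloor n/m\rfloor$ fixed disjoint sets of $m$ nodes. Draw $J$ uniformly from $[k]$. Then draw $\theta$ with probability proportional to $e^{-L(\theta)}\prod_{j\le J}Q_\theta(A^{(j)})$. This is a version of the progressive mixture rule (Yang and Barron, 1999).

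**Composite likelihood (SyNG-C).** For an injection $\iota:[m]\to[n]$, let $A_\iota=(A_{\iota(i)\iota(j)})_{i,j\le m}$. Choose
$$
\hat\theta\in\arg\max_\theta\Big\{\operatorname*{avg}_\iota\log Q_\theta(A_\iota)-8(m/n)^2L(\theta)\Big\}. \tag{2}
$$
The average runs over all injections. Objectives averaged over sampled subgraphs also appear in Veitch et al. (2019).

**Smoothed resampling (SyNG-R+).** Start from any fitted embeddings with $\|\hat\phi_i\|\le R$ and any fitted intercept $\hat\rho$. Let $\lambda$ be uniform on the ball of radius $R+2$. With $C_1$ a sufficiently large constant, use
$$
\hat\mu=\frac{\sum_{i\le n}\delta_{\hat\phi_i}+\hat K\lambda}{n+\hat K},\qquad \hat K=C_1(me^{\hat\rho})^{d/2}.
$$
This adds Laplace-type smoothing to the resampling generator SyNG-R of Jiang et al. and has the same order of computational cost.

## 3 Theoretical Analysis

We begin with a reduction from networks to single nodes. For $\phi\in\mathcal X$, let $x_k(\phi)=1/2+\phi^{(k)}/(4b)\in[1/4,3/4]$, where $\phi^{(k)}$ is the $k$th coordinate. Define
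$$
B_N(\cdot\mid\phi)=\bigotimes_{k=1}^d\mathrm{Bin}(N,x_k(\phi)),\qquad B_N\mu=\int B_N(\cdot\mid\phi)\,\mu(d\phi).
$$

**Theorem 3.1 (binomial representation).** *Let $\rho\le1$. There are a random variable $\mathcal S$, identically distributed nonnegative integers $N_1,\dots,N_m$ determined by $\mathcal S$, and a Markov kernel with the following property. Fix any $\phi_1,\dots,\phi_m\in\mathcal X$. Draw $\mathcal S$, and then draw $Y_i\sim B_{N_i}(\cdot\mid\phi_i)$ independently. The kernel applied to $(\mathcal S,Y_1,\dots,Y_m)$ returns a graph with exactly the conditional law in (1). Moreover, $\mathbb Ee^{\gamma N_i}\le\exp(me^\rho)$.*

*Consequently, for all distributions $\mu,\nu$ on $\mathcal X$ and all integers $N\ge0$,*
$$
d_{\rm KL}\big(G_m(\mu,\rho)\|G_m(\nu,\rho)\big)\le m\,d_{\rm KL}(B_N\mu\|B_N\nu)+Cm\exp(me^\rho-\gamma N). \tag{3}
$$

The decomposition of Jiang et al. passes through $m\,d_{\rm KL}(\mu\|\nu)$. By contrast, the right side of (3) can be small for mutually singular $\mu$ and $\nu$.

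From now on assume $\kappa=mw\ge1$. This is the order of the average synthetic degree. Set
$$
\eta=\frac{\kappa^{d/2}}n,\qquad \Delta=m\log(1+\eta),\qquad \ell=\log(e+1/\eta),\qquad \Gamma=\ell^{1+d/2}(1+\ell/\kappa)^{d/2}.
$$
Here $\Delta$ is the rate and $\Gamma$ is a logarithmic factor. We have $\Gamma\le C(\log n)^{1+d/2}$ if $\kappa\ge\log n$, and $\Gamma\le C$ if $\eta\ge1$.

**Lemma 3.1.** *For each $w\in[1/m,1]$ there is a set $\mathcal N(w)$ of distributions on $\mathcal X$ with $\log|\mathcal N(w)|\le C\Gamma\Delta n/m$ such that every distribution $\mu$ on $\mathcal X$ satisfies*
$$
\min_{\nu\in\mathcal N(w)}d_{\rm KL}\big(G_m(\mu,\log w)\|G_m(\nu,\log w)\big)\le C\Delta .
$$

Our main results are the next two theorems. We use the Rényi divergence $d_{1/2}(P,Q)=-2\log\sum\sqrt{PQ}$, which satisfies $d_{\rm TV}^2\le d_{1/2}$.

**Theorem 3.2 (upper bounds).** *Let $(\mathbb P_0,\rho)\in\mathcal P(w)$ and $\kappa\ge1$.*

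*(a) SyNG-P satisfies $\mathbb E\,d_{\rm KL}(\mathbb P_m\|\mathbb P^A_{\tilde A})\le C\Gamma\Delta$.*

*(b) SyNG-C satisfies $\mathbb E\,d_{1/2}(\mathbb P_m,\mathbb P^A_{\tilde A})\le C(1+\Gamma m/n)\Delta$.*

**Theorem 3.3 (lower bounds).** *If $\kappa\ge C_0\log n$, then*
$$
\mathcal R_{\rm KL}\ge c\Delta,\qquad \mathcal R_{\rm TV}\ge c\min\{1,\sqrt\Delta\}.
$$

In the setting of Jiang et al., where $m=n$ and $nw/\log n\to\infty$, these theorems give for large $n$
$$
c\,n\log\Big(1+\frac{(nw)^{d/2}}n\Big)\le\mathcal R_{\rm KL}\le C\,\Gamma\,n\log\Big(1+\frac{(nw)^{d/2}}n\Big).
$$
For example, their simulations use $w=n^{-0.4}$ and $d\in\{3,4,5\}$. Their intercept bound then contributes $n^{1.7}\sqrt{\log n}$ to the unnormalized divergence. The minimax value of the whole divergence is $n^{0.9}$ up to logarithms for $d=3$, and has exact order $n\log n$ for $d=4,5$. For bounded average degree, which their assumptions exclude, part (a) gives $O((\log n)^{d+1})$.

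**Remark 1.** SyNG-P is randomized, so its output law is a mixture over samplers. When $m=n$, the proof shows that even the prior mixture obeys (a). Thus one observed network reduces the worst-case KL risk at its own size by at most a factor $C\Gamma$ when $\kappa\ge C_0\log n$. Part (b) concerns a single fitted sampler and involves no such mixing.

The extra factor $m/n$ in part (b) lets us determine how large a synthetic network can be while remaining indistinguishable from a real one.

**Corollary 3.1 (size threshold).** *Suppose $nw\ge(\log n)^{d+2}$, and put $m_*=n(nw)^{-d/(d+2)}$. For all $m\le n$ with $mw\ge C_0\log n$,*
$$
\mathcal R_{\rm TV}\asymp\min\big\{1,(m/m_*)^{(d+2)/4}\big\}.
$$
*For arbitrary sequences $2\le m\le n$, we have $\mathcal R_{\rm TV}\to0$ as $n\to\infty$ if and only if $m=o(m_*)$.*

The last result concerns resampling. Let
$$
E_{\rm fit}=\min_{\mathcal T}\frac1n\sum_{i\le n}\|\mathcal T\hat\phi_i-\phi_i\|^2+(\hat\rho-\rho)^2,
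$$
where $\mathcal T$ ranges over orthogonal transformations of the $z$ coordinates.

**Theorem 3.4 (resampling).** *Let $(\mathbb P_0,\rho)\in\mathcal P(w)$ and $\kappa\ge\log n$. There is a random variable $E_{\rm samp}\ge0$ with $\mathbb EE_{\rm samp}\le C\Delta$ such that, whenever $|\hat\rho-\rho|\le1$, SyNG-R+ satisfies*
$$
d_{\rm KL}(\mathbb P_m\|\mathbb P^A_{\tilde A})\le\min\big\{E_{\rm samp}+Cm\kappa(\log n)E_{\rm fit},\ Cm\log n\big\}.
$$

Jiang et al. (2026, Lemma A.4) state the rate $E_{\rm fit}=O_p(\log n/(nw))$ for constrained maximum likelihood; their proof uses a nonsingular covariance of $z$. For any fit with this rate, Theorem 3.4 gives $O_p(\Delta+m^2(\log n)^2/n)$. This is $O_p(\Delta)$ when $m(\log n)^2\le\min\{\kappa^{d/2},n\}$. At $m=n$, the theorem bounds the whole normalized divergence by $O_p(\log n/n)$.

## 4 Conclusion

The difficulty of generating a latent space network is governed by $(mw)^{d/2}$, the number of embedding values that the synthetic network can distinguish. This yields nearly matching KL bounds and a sharp size threshold in total variation.

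Two questions remain open. The KL bounds differ by the factor $\Gamma$ when $(mw)^{d/2}\ll n$. Also, we do not have polynomial-time implementations of SyNG-P and SyNG-C, and we show that resampling attains the rate $\Delta$ only in the range described above.

## Impact Statement

These results concern statistical accuracy under a specified model. They imply no privacy guarantee for the observed network.

## Appendix

The proofs follow the order of Section 3. Three supporting lemmas are stated and proved in Appendix A.7.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

We combine the Poisson coin of Beskos and Roberts (2005) with a logistic Bernoulli factory (Huber, 2017; Vats et al., 2022). The construction is arranged so that the number of flips does not depend on the embeddings.

A *rounding* of $\phi$ is a vector $\xi\in\{-2b,2b\}^d$ with independent coordinates, the $k$th being positive with probability $x_k(\phi)$. Then $\mathbb E\xi=\phi$. Independent roundings of $\phi$ and $\phi'$ satisfy
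$$
\mathbb Eu(\xi,\xi')=u(\phi,\phi'),\qquad |u(\xi,\xi')|\le U:=4rb^2+4b.
$$

A *trial* consists of a $\mathrm{Poisson}(2U)$ number of checks. Each check uses fresh roundings $\xi,\xi'$ and fails with probability $(U-u(\xi,\xi'))/(2U)$. The trial succeeds if no check fails, which has probability $q=e^{u(\phi,\phi')-U}$.

Let $\beta=\sigma(\rho+U)$. Independently for each pair $\{i,j\}$, run $T_{ij}$ trials, where $\mathbb P(T_{ij}\ge t)=\beta^t$ for integers $t\ge0$. Include the edge if some trial succeeds. Its probability is
$$
\sum_{t\ge1}\beta^t(1-q)^{t-1}q=\frac{\beta q}{1-\beta+\beta q}=\sigma(\rho+u(\phi_i,\phi_j)).
$$

Let $\mathcal S$ record all numbers of trials and checks. Let $J_{ij}$ be the total number of checks for $\{i,j\}$, and put $N_i=\sum_{j\ne i}J_{ij}$. Node $i$ supplies $N_i$ roundings. Let $Y_i$ count their positive signs in each coordinate. Given $\mathcal S$, the $Y_i$ are independent with laws $B_{N_i}(\cdot\mid\phi_i)$. Given also the $Y_i$, the signs are arranged uniformly, whatever the embeddings are. Sampling these arrangements and running the checks defines the required kernel.

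Choose $\gamma>0$ so that $g:=\exp(2U(e^\gamma-1))=1+e^{-1-U}/2$. Then
$$
\mathbb Ee^{\gamma J_{ij}}=\frac{1-\beta}{1-\beta g}=\frac1{1-e^{\rho-1}/2}\le\exp(e^\rho).
$$
Independence over $j$ gives the bound on $\mathbb Ee^{\gamma N_i}$.

By data processing, the left side of (3) is at most $m\,\mathbb Eh(N_1)$, where $h(N)=d_{\rm KL}(B_N\mu\|B_N\nu)$. By sufficiency, $h(N)$ is also the divergence between the two laws of a sequence of $N$ roundings of one embedding. Given earlier roundings, every value of the next one has probability in $[4^{-d},(3/4)^d]$ under both laws. The chain rule therefore gives $0\le h(N+1)-h(N)\le d\log3$. Hence
$$
\mathbb Eh(N_1)\le h(N)+C\,\mathbb E(N_1-N)_+\le h(N)+C\gamma^{-1}\mathbb Ee^{\gamma(N_1-N)},
$$
which proves (3). ∎

### A.2 Proof of Lemma 3.1

Let $N=\lceil(\kappa+\ell)/\gamma\rceil$. Since $e^{-\ell}=\eta/(1+e\eta)\le\log(1+\eta)$, the last term of (3) is at most $C\Delta$. It remains to cover the laws $B_N\mu$.

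**Step 1: reduction to a lattice.** This step is a binomial analogue of discrete Gaussian convolution (Peikert, 2010). Let $s=\max\{1,\lfloor\sqrt{N/(2\ell)}\rfloor\}$ and $\epsilon=e^{-\ell}/2$. We claim that for $x\in[1/4,3/4]$ and every integer $a$,
$$
\big|s\,\mathbb P(\mathrm{Bin}(N,x)\equiv a \bmod s)-1\big|\le\epsilon. \tag{4}
$$
This is trivial if $s=1$. Otherwise Fourier inversion bounds the left side by
$$
\sum_{k=1}^{s-1}\big(1-4x(1-x)\sin^2(\pi k/s)\big)^{N/2}\le2\sum_{k\ge1}e^{-3Nk^2/(2s^2)}\le2\sum_{k\ge1}e^{-3\ell k^2}\le\epsilon .
$$

Let $\mathcal G=\{0,\dots,2N\}^d\cap(s\mathbb Z)^d$ and $K=|\mathcal G|$. Then
$$
K\le C(N\ell)^{d/2}\le Cn\eta\Gamma/\ell.
$$
Put $v_g(\mu)=B_{2N}\mu(g)$ for $g\in\mathcal G$. For independent $Y,Y'\sim B_N(\cdot\mid\phi)$, the probability $H(y\mid g)=\mathbb P(Y=y\mid Y+Y'=g)$ does not depend on $\phi$. Also
$$
\sum_{g\in\mathcal G}H(y\mid g)B_{2N}(g\mid\phi)=B_N(y\mid\phi)\,\mathbb P(Y'\equiv-y\bmod s).
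$$
Applying (4) in each coordinate and integrating over $\phi$ gives
$$
(1-\epsilon)^dB_N\mu(y)\le s^d\sum_{g\in\mathcal G}H(y\mid g)v_g(\mu)\le(1+\epsilon)^dB_N\mu(y). \tag{5}
$$

**Step 2: a multiplicative cover.** We need a ratio cover in the sense of Compton et al. (2026), and we construct one directly. The vectors $v(\mu)$ form a compact convex subset of $(0,\infty)^K$. Let $\nu_0$ maximize $\sum_g\log v_g(\nu_0)$. First-order optimality gives $\sum_gv_g(\mu)/v_g(\nu_0)\le K$ for every $\mu$.

Group the distributions $\mu$ by the vector with entries $\lfloor v_g(\mu)/(\eta v_g(\nu_0))\rfloor$. These entries are nonnegative integers with sum at most $K/\eta$. Select one $\mu'$ from each group, and put $\nu=(\mu'+\eta\nu_0)/(1+\eta)$ in $\mathcal N(w)$.

Every $\mu$ in that group satisfies $v(\mu)\le(1+\eta)v(\nu)$ coordinatewise. By (5),
$$
d_{\rm KL}(B_N\mu\|B_N\nu)\le\log(1+\eta)+d\log\frac{1+\epsilon}{1-\epsilon}\le C\log(1+\eta).
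$$
With (3), this gives the approximation bound. Finally,
$$
\log|\mathcal N(w)|\le\log\binom{K+\lfloor K/\eta\rfloor}{K}\le\frac K\eta\Big(\eta\log(1+1/\eta)+\log(1+\eta)\Big)\le\frac{CK\ell}\eta\log(1+\eta).
$$
The last expression is at most $C\Gamma n\log(1+\eta)=C\Gamma\Delta n/m$. ∎

### A.3 Proof of Theorem 3.2

Take $j=\lfloor\log\kappa\rfloor$. Shifting $\alpha$ by $(\rho-\log w_j)/2$ shows that $\mathbb P_m=G_m(\mu,\log w_j)$ for some $\mu$ on $\mathcal X$. Replacing $w$ by $w_j$ changes $\Delta$ and $\Gamma$ by bounded factors. Also $j+1\le C\min\{\kappa^{d/2},n\}\le C\Delta n/m$. Lemma 3.1 thus gives a dictionary element $\theta^*$ with
$$
d_{\rm KL}(\mathbb P_m\|Q_{\theta^*})\le C\Delta,\qquad L(\theta^*)\le C\Gamma\Delta n/m. \tag{6}
$$

**Part (a).** Let $\pi(\theta)\propto e^{-L(\theta)}$ and $\bar Q=\sum_\theta\pi(\theta)Q_\theta^{\otimes(k+1)}$. Let $\bar Q_j$ be the posterior predictive law given $A^{(1)},\dots,A^{(j)}$. These subgraphs are i.i.d. from $\mathbb P_m$. The chain rule and the bound $\bar Q\ge e^{-L(\theta^*)}Q_{\theta^*}^{\otimes(k+1)}$ give
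$$
\sum_{j=0}^k\mathbb E\,d_{\rm KL}(\mathbb P_m\|\bar Q_j)=d_{\rm KL}(\mathbb P_m^{\otimes(k+1)}\|\bar Q)\le L(\theta^*)+(k+1)\,d_{\rm KL}(\mathbb P_m\|Q_{\theta^*}).
$$
The output law is $k^{-1}\sum_{j=1}^k\bar Q_j$, and $k\ge n/(2m)$. Convexity and (6) prove (a).

**Part (b).** We use a change of measure as in Zhang (2006) and Xu and Raginsky (2017). Write $\mathrm I$ for mutual information and $\mathrm H$ for entropy. Let $\iota$ be a uniform injection independent of $(A,\Phi)$, so that $A_\iota\sim\mathbb P_m$. The Donsker–Varadhan inequality, applied conditionally on $\hat\theta$, gives
$$
\frac12\,\mathbb E\log\frac{Q_{\hat\theta}(A_\iota)}{\mathbb P_m(A_\iota)}\le\mathrm I(\hat\theta;A_\iota)-\frac12\,\mathbb E\,d_{1/2}(\mathbb P_m,Q_{\hat\theta}).
$$
Since $\sum_\theta e^{-L(\theta)}\le1$, we have $\mathrm H(\hat\theta)\le\mathbb EL(\hat\theta)$. Lemma A.2 now yields
$$
\mathbb E\,d_{1/2}(\mathbb P_m,Q_{\hat\theta})\le C\Delta+\mathbb E\Big[8(m/n)^2L(\hat\theta)+\log\frac{\mathbb P_m(A_\iota)}{Q_{\hat\theta}(A_\iota)}\Big].
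$$
By (2), $\hat\theta$ minimizes the conditional expectation of the bracket given $A$. We may therefore replace it by $\theta^*$, and (6) finishes the proof. ∎

### A.4 Proof of Theorem 3.3

Since $n\ge m\ge\kappa\ge C_0\log n$, taking $C_0$ large makes $n$, $m$ and $\kappa$ as large as needed. We use the family $\mu_p$ and the statistic $O=(W,X)$ of Lemma A.3, and we put a prior on $p$.

Give the generator a sample $\Xi$ of $n$ independent draws from $p$, from which it can simulate $A$. By convexity and data processing, it suffices to bound the error in predicting the law of $O$ from $\Xi$. We compare two experiments:

- In the *true* experiment, $O$ is computed from a fresh network. Its law is within $1/n$ of $P_p^\circ$ in total variation.
- In the *synthetic* experiment, $O$ is conditionally independent of $p$ given the generator's input.

Suppose that an event has probability $a$ in the true experiment and $a'$ in the synthetic one. Data processing gives
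$$
\mathcal R_{\rm KL}\ge a\log(1/a')-\log2. \tag{7}
$$

**Step 1: small perturbations.** Let $K$ be the largest even integer at most $\min\{K_*,n\}$. For large $C_0$ we have $K\ge100\log n$. Apply the Varshamov–Gilbert bound in dimension $K/2$ and append to each vector its negative. This gives a set $\Omega\subset\{-1,1\}^K$ of zero-sum vectors with $|\Omega|\ge2^{K/16}$ and pairwise Hamming distances at least $K/8$. Put
$$
\delta^2=\frac K{100n},\qquad p_\omega(k)=\frac{1+\delta\omega_k}K\quad(k\le K),\qquad x=m\delta^2\ge cm\min\{\eta,1\}.
$$

Draw $\omega$ uniformly from $\Omega$. Given $\Xi$, let $\omega'$ be a conditionally independent draw from the posterior $\pi(\cdot\mid\Xi)$. Let $\Lambda_\omega$ be the likelihood ratio of $\Xi$ against uniform sampling from $[K]$, and let $\mathbb E_0$ denote expectation under uniform sampling. Since $\mathbb E_0\Lambda_\omega^2=(1+\delta^2)^n$,
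$$
\mathbb P(\omega=\omega')\le\frac{\mathbb E_0\max_\omega\Lambda_\omega}{|\Omega|}\le\Big(\frac{(1+\delta^2)^n}{|\Omega|}\Big)^{1/2}\le e^{-K/100}\le\frac1n. \tag{8}
$$

A stochastic matrix $W$ with diagonal entries at least $0.9$ satisfies $\|vW\|_1\ge0.8\|v\|_1$ for every row vector $v$. Thus $d_{\rm TV}(p_\omega W,p_{\omega'}W)\ge\delta/10$ for $\omega\ne\omega'$.

Any two laws $P,Q$ at total variation distance $h$ satisfy
$$
d_{\rm TV}(P^{\otimes k},Q^{\otimes k})\ge\max\big\{c\min(1,\sqrt k\,h),\ 1-e^{-kh^2/2}\big\}.
$$
The first bound is the i.i.d. case of the tensorization inequality of Kontorovich (2025). The second follows from multiplicativity of the Hellinger affinity. Write $P^\circ_\omega=P^\circ_{p_\omega}$ and condition on $W$. For $\omega\ne\omega'$ we obtain
$$
d_{\rm TV}(P_\omega^\circ,P_{\omega'}^\circ)\ge\max\{c\min(1,\sqrt x),\ 1-e^{-cx}\}. \tag{9}
$$

Let $\psi(o;\omega,\omega')$ equal $1$, $1/2$ or $0$ according as $P^\circ_\omega(o)$ is less than, equal to or greater than $P^\circ_{\omega'}(o)$. Define
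$$
V=\sum_{\omega'}\pi(\omega'\mid\Xi)\,\psi(O;\omega,\omega')\in[0,1].
$$
In the synthetic experiment,
$$
\mathbb EV=1/2,\qquad\mathbb P(V\le s)\le2s\quad(s\ge0). \tag{10}
$$
Both statements follow from $\psi(o;\omega,\omega')+\psi(o;\omega',\omega)=1$. For the second, fix $(\Xi,O)$ and let $a$ be the posterior mass of $\{\omega:V\le s\}$. Summing over pairs in this set gives $a^2/2\le as$.

If instead $O\sim P^\circ_\omega$, exchangeability of $(\omega,\omega')$ gives
$$
\mathbb EV=\tfrac12\,\mathbb E\big[1-d_{\rm TV}(P^\circ_\omega,P^\circ_{\omega'})\big]. \tag{11}
$$
Comparing the means in (10) and (11), and using (8) and (9), we get $\mathcal R_{\rm TV}\ge c\min(1,\sqrt x)-2/n$. Since $x\ge1/n$, the last term can be absorbed. This proves the total variation bound. Pinsker's inequality then gives $\mathcal R_{\rm KL}\ge c\min(1,x)$.

Because $x\le K/100$, the mean in (11) is also at most $e^{-cx}$. By Markov's inequality, the event $\{V\le4e^{-cx}\}$ has true probability at least $3/4-1/n$. By (10), its synthetic probability is at most $8e^{-cx}$. Hence (7) gives $\mathcal R_{\rm KL}\ge cx-C$. The two KL bounds together yield
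$$
\mathcal R_{\rm KL}\ge cm\min\{\eta,1\}. \tag{12}
$$

**Step 2: large $\eta$.** Draw $s_1,\dots,s_{2n}$ independently and uniformly from $[K_*]$, and let $p$ be their empirical distribution. Reveal to the generator the $n$ sampled indices as well as their values. The set $\mathcal U$ of unrevealed indices has at least $n$ elements. Given the revealed data, their values are still independent and uniform. Let
$$
T=\#\{j\in\mathcal U:s_j\in\{X_1,\dots,X_{m'}\}\}.
$$
In the synthetic experiment, $T$ is stochastically dominated by $\mathrm{Bin}(2n,m'/K_*)$. Therefore $\mathbb P(T\ge m'/10)\le(20en/K_*)^{m'/10}$.

Under $P_p^\circ$, generate each $X_i$ by choosing a uniform index $j_i\in[2n]$ and passing $s_{j_i}$ through $W$. Let $T'$ count the $j\in\mathcal U$ for which some $i$ has $j_i=j$ and $X_i=s_j$. Then $T'\le\min\{T,m'\}$. Since $m'\le n/3$,
$$
\mathbb ET'\ge n\big(1-(1-0.45/n)^{m'}\big)\ge0.4m'.
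$$
It follows that $\{T\ge m'/10\}$ has true probability at least $1/3-1/n\ge1/4$. By (7),
$$
\mathcal R_{\rm KL}\ge\frac{m'}{40}\log\frac{K_*}{20en}-\log2 .
$$
Since $K_*\ge cn\eta$, this is at least $c\Delta$ once $\eta$ exceeds a large constant. For smaller $\eta$, use (12). ∎

### A.5 Proof of Corollary 3.1

We have $m\eta=(m/m_*)^{(d+2)/2}$ and $\min\{1,\Delta\}\asymp\min\{1,m\eta\}$. Theorem 3.3 therefore gives the lower bound.

The upper bound is trivial if $m>m_*$. If $m\le m_*$, then $m/n\le(\log n)^{-d}$, while $\Gamma\le C(\log n)^{1+d/2}\le C(\log n)^d$. Theorem 3.2(b) gives $\mathcal R_{\rm TV}\le C\sqrt{m\eta}$.

Finally, $\mathcal R_{\rm TV}$ is nondecreasing in $m$, because a generator may delete nodes. Since $m_*w\ge(\log n)^2$, the smallest $m$ covered by the rate formula is $o(m_*)$. The last assertion follows. ∎

### A.6 Proof of Theorem 3.4

Let $N=\lceil4\kappa/\gamma\rceil$. The last term of (3) is then at most $Cme^{-\kappa}\le Cm/n\le C\Delta$.

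Suppose that $|\hat\rho-\rho|\le1$. Apply the optimal $\mathcal T$ to $\hat\mu$, shift $\alpha$ by $(\hat\rho-\rho)/2$, and replace $\hat\rho$ by $\rho$. The synthetic network law is unchanged. The fitted embeddings become points $\psi_i$ with
$$
\|\psi_i\|\le R+1/2,\qquad n^{-1}\sum_i\|\psi_i-\phi_i\|^2\le2E_{\rm fit}.
$$
The measure $\lambda$ becomes a measure $\lambda'$ of the kind considered in Lemma A.1.

Put $\bar K=C_1e^d\kappa^{d/2}$, so that $e^{-2d}\bar K\le\hat K\le\bar K$. For large $C_1$, Lemma A.1 gives $M_N\le h:=\hat KB_N\lambda'$ and $\sum_yM_N(y)\le\bar K$. Write $p=B_N\mathbb P_0$, $X_i=B_N(\cdot\mid\phi_i)$, and
$$
q=\frac{\sum_iX_i+h}{n+\hat K},\qquad \hat q=\frac{\sum_iB_N(\cdot\mid\psi_i)+h}{n+\hat K}.
$$
By (3), it suffices to bound $d_{\rm KL}(p\|\hat q)$. The inequalities $p\le h\le(n+\bar K)\hat q$ already give the bound $Cm\log n$.

**Sampling error.** Define
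$$
V=(n+\bar K)\sum_y\frac{p(y)^2}{\sum_{i\le n}X_i(y)+M_N(y)}-1 .
$$
This depends only on $\Phi$. It is nonnegative by Cauchy–Schwarz, and $\chi^2(p\|q)\le V$. Introduce an independent copy $X_{n+1}$ of $X_1$. Since $X_{n+1}\le M_N$, exchangeability gives
$$
\mathbb E\frac{p(y)}{\sum_{i\le n}X_i(y)+M_N(y)}\le\mathbb E\frac{X_{n+1}(y)}{\sum_{i\le n+1}X_i(y)}=\frac1{n+1}.
$$
Hence $\mathbb EV\le\bar K/n\le C\eta$.

**Fitting error.** We have $d_{\rm KL}(B_N(\cdot\mid\phi)\|B_N(\cdot\mid\psi))\le CN\|\phi-\psi\|^2$ on $\mathcal X$. Joint convexity gives
$$
d_{\rm KL}(q\|\hat q)\le C\kappa E_{\rm fit}/(1+\eta).
$$
Let $f=\log(q/\hat q)$. Since $X_i\le h$, we have $f\le\log(n+1)$. The elementary inequality $f^2\le(2+f_+)(f-1+e^{-f})$ yields
$$
\sum_y qf^2\le(2+\log(n+1))\,d_{\rm KL}(q\|\hat q).
$$

**Combination.** By Cauchy–Schwarz, $\sum_y(p-q)f\le V/(1+\eta)+(1+\eta)\sum_yqf^2$. Therefore
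$$
d_{\rm KL}(p\|\hat q)=d_{\rm KL}(p\|q)+d_{\rm KL}(q\|\hat q)+\sum_y(p-q)f\le\log(1+V)+\frac V{1+\eta}+C\kappa(\log n)E_{\rm fit}.
$$
Take $E_{\rm samp}=m\log(1+V)+mV/(1+\eta)+Cm/n$. Jensen's inequality and $\eta/(1+\eta)\le\log(1+\eta)$ give $\mathbb EE_{\rm samp}\le C\Delta$. ∎

### A.7 Supporting Lemmas and Proofs

**Lemma A.1.** *Let $M_N(y)=\sup_{\|\phi\|\le R+1/2}B_N(y\mid\phi)$. Let $\lambda'$ be uniform on a ball of radius $R+2$ whose center has norm at most $1/2$. Then $M_N\le C(1+N)^{d/2}B_N\lambda'$. In particular, $\sum_yM_N(y)\le C(1+N)^{d/2}$.*

*Proof.* On $\mathcal X$, the Hessian of $l=\log B_N(y\mid\cdot)$ has all eigenvalues at least $-N/b^2$. Fix $\phi$ with $\|\phi\|\le R+1/2$. Then $l(\phi')\ge l(\phi)-1$ on the set
$$
\{\phi':\|\phi'-\phi\|\le(1+N)^{-1/2},\ \nabla l(\phi)^\top(\phi'-\phi)\ge0\}.
$$
This set lies in the support of $\lambda'$ and has mass at least $c(1+N)^{-d/2}$. Integrating over it proves the first claim, and summing over $y$ proves the second. ∎

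**Lemma A.2.** *Let $(\mathbb P_0,\rho)\in\mathcal P(w)$ and $\kappa\ge1$. Let $\hat\theta$ be any function of $A$, and let $\iota:[m]\to[n]$ be a uniform injection independent of $(A,\Phi)$. Then*
$$
\mathrm I(\hat\theta;A_\iota)\le C\Delta+4(m/n)^2\,\mathrm H(\hat\theta).
$$

*Proof.* The claim is trivial if $m>n/2$, so assume $m\le n/2$. The chain rule and the independence of $\iota$ give
$$
\mathrm I(\hat\theta;A_\iota)\le\mathrm I(\Phi;A_\iota)+\mathrm I(\hat\theta;A_\iota\mid\Phi,\iota).
$$

For the second term we use the argument behind Shearer's inequality (Chung et al., 1986). Order the node pairs. The edges are independent given $\Phi$, so every fixed set $S$ of pairs satisfies
$$
\mathrm I(\hat\theta;A_S\mid\Phi)\le\sum_{e\in S}\mathrm I(\hat\theta;A_e\mid A_{<e},\Phi).
$$
Each pair lies in the image of $\iota$ with probability at most $(m/n)^2$. The second term is therefore at most $(m/n)^2\mathrm I(\hat\theta;A\mid\Phi)\le(m/n)^2\mathrm H(\hat\theta)$.

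For the first term, apply Theorem 3.1 to $\phi_{\iota(1)},\dots,\phi_{\iota(m)}$, with $\mathcal S$ independent of $(\Phi,\iota)$. This gives
$$
\mathrm I(\Phi;A_\iota)\le\mathrm I(\Phi;Y_1,\dots,Y_m\mid\mathcal S)\le\sum_{k\le m}\mathrm I(\Phi,\iota_{<k},Y_{<k};Y_k\mid\mathcal S).
$$
Fix $\mathcal S$. The law of $Y_k$ is $B_{N_k}\mathbb P_0$. Its law given $(\Phi,\iota_{<k},Y_{<k})$ is $B_{N_k}\mu_k$, where $\mu_k$ is the empirical distribution of the $n-k+1\ge n/2$ unused embeddings. These embeddings are i.i.d. from $\mathbb P_0$, so Lemma A.1 gives
$$
\mathbb E\big[\chi^2(B_{N_k}\mu_k\|B_{N_k}\mathbb P_0)\mid\mathcal S\big]\le\frac2n\sum_y\frac{\int B_{N_k}(y\mid\phi)^2\,\mathbb P_0(d\phi)}{B_{N_k}\mathbb P_0(y)}\le\frac{C(1+N_k)^{d/2}}n .
$$
The exponential moment in Theorem 3.1 implies $\mathbb E(1+N_k)^{d/2}\le C\kappa^{d/2}$. By $d_{\rm KL}\le\log(1+\chi^2)$ and Jensen's inequality, each summand is at most $\log(1+C\eta)$. Hence $\mathrm I(\Phi;A_\iota)\le C\Delta$. ∎

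**Lemma A.3.** *Let $\kappa\ge C_0\log n$ and $m'=\lceil m/4\rceil$. There are an integer $K_*\ge c\kappa^{d/2}$, distributions $\mu_p$ indexed by the probability vectors $p$ on $[K_*]$, and a statistic $O=(W,X)$ of graphs on $[m]$ with the following properties.*

*(i) The pair $(\mu_p,\log w)$ has the same network laws as a member of $\mathcal P(w)$. A draw from $G_n(\mu_p,\log w)$ can be simulated from $n$ independent draws from $p$.*

*(ii) Under $G_m(\mu_p,\log w)$, the law of $O$ is within $1/n$ in total variation of a law $P_p^\circ$ of the following form. The component $W$ is a stochastic matrix with diagonal entries at least $0.9$, and its law does not depend on $p$. Given $W$, the entries $X_1,\dots,X_{m'}$ are i.i.d. from $pW$.*

*Proof.* **Construction.** Fix a small constant $\tau>0$. Define anchors $a_k=(\tau e_k,k\tau)$ for $k\le r$, and $a_d=(0,d\tau)$. Choose points $g_1,\dots,g_{K_*}$ in $[0,\tau^2]^d$ with pairwise distances at least $C_2/\sqrt\kappa$, where the constant $C_2$ is fixed below. A grid gives $K_*\ge c\kappa^{d/2}$. Put
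$$
\mu_p=\frac1{2d}\sum_{k\le d}\delta_{a_k}+\frac12\sum_jp_j\delta_{g_j}.
$$
Nodes at $a_k$ form class $k$, and the other nodes form class $0$.

The simulation claim in (i) is immediate. If $(\bar z,\bar\alpha)$ is the mean of $\mu_p$, the substitution
$$
z'=z-\bar z,\qquad\alpha'=\alpha-\bar\alpha+\bar z^\top z',\qquad\rho=\log w+\|\bar z\|^2+2\bar\alpha
$$
centers the embeddings and preserves all edge probabilities. For small $\tau$, the resulting pair lies in $\mathcal P(w)$. This proves (i).

**Recovering the classes.** Let
$$
f(s)=\frac12\sigma(\log w+s)+\frac1{2d}\sum_{k\le d}\sigma(\log w+s+k\tau).
$$
On $[-1,1]$ we have $f\le Cw$ and $f'\ge cw$. Embeddings in classes $k$ and $k'$ satisfy $|u(\phi,\phi')-(k+k')\tau|\le C\tau^2\le\tau/4$.

Given its embedding, a node of class $k$ thus has a binomial degree with $m-1$ trials and success probability between $f((k-1/4)\tau)$ and $f((k+1/4)\tau)$. Classify nodes by degree, using the thresholds $(m-1)f((k+1/2)\tau)$ for $0\le k<d$.

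Let $m_k$ be the size of class $k$. By Chernoff bounds, outside an event of probability $2me^{-c\kappa}+(d+1)e^{-cm}\le1/n$, all nodes are classified correctly and
$$
m_0\ge m/4,\qquad m_k\ge m/(4d)\quad(1\le k\le d). \tag{13}
$$

**Decoding class 0.** Condition only on the true classes, and suppose that (13) holds. A class-0 node at $\phi$ has $\mathrm{Bin}(m_k,wF_k(\phi))$ neighbors in class $k\ge1$, where
$$
F_k(\phi)=\sigma(\log w+u(\phi,a_k))/w.
$$
Here $u(\phi,a_k)=\tau z^{(k)}+\alpha+k\tau$ for $k\le r$, and $u(\phi,a_d)=\alpha+d\tau$. Hence $\|F(\phi)-F(\phi')\|\ge c\|\phi-\phi'\|$ on $[0,\tau^2]^d$.

Divide the $k$th neighbor count by $m_kw$ to obtain a vector $\hat F$ with $\mathbb E\|\hat F-F(\phi)\|^2\le C/\kappa$. Assign to the node the index $j$ for which $F(g_j)$ is nearest to $\hat F$. For large $C_2$, Markov's inequality shows that this index is correct with probability at least $0.9$.

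Let $W$ be the transition matrix from true to assigned indices. It depends only on $(m_1,\dots,m_d)$. Different class-0 nodes have independent embeddings and use disjoint sets of edges, so their assigned indices are i.i.d. from $pW$. Let $X$ list the first $m'$ of them. When (13) fails, let $W$ be the identity and draw the entries of $X$ independently from $p$. This defines $P_p^\circ$.

The statistic $O$ applies the same decoding to the classes estimated from the degrees, and takes a fixed value if their sizes violate (13). The two constructions agree with probability at least $1-1/n$, which proves (ii). ∎
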